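# Multi-access Coded Caching under Linear Placement: Exact Many-User Points and an Asymptotically Circular Tradeoff for $LM/N\ge 1/5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-access caching system with $N$ files, $K$ caches of size $M$ and $K$ users, each reading $L\ge2$ cyclically consecutive caches. The placement may be any linear code, including coding across files, and the delivery is unrestricted. We fix $L$ and $n=N/M$ and let $K,N\to\infty$. First we prove that the rate is at least
$$n-\tfrac12-\sqrt{(L-1)(2n-L)+\tfrac14}-o(1).$$
We then construct a scheme with coded placement whose rate does not depend on $K$. It meets this bound at $2L-3$ memory ratios. It is within $1/(8L)$ files of the bound for every rational $n\in(L,5L-6]$, and within a factor $1.35$ of the optimum under linear placement for every rational $n>L$. If moreover $L\to\infty$ with $LM/N\ge1/5$, the optimal tradeoff under linear placement tends to the circle $(1-LM/N)^2+(1-RM/N)^2=1$. In that limit the scheme is within a factor $5/4$ of the optimum over all placements, and the factor tends to $1$ as $LM/N\to1$. The subpacketization is exponential in $K$.

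## I. Introduction

Coded caching uses storage near the users to turn distinct requests into multicast opportunities. When each of $K$ users has its own cache holding $M$ out of $N$ files, the scheme of Maddah-Ali and Niesen (MN) [1] needs a rate of at most $N/M-1$, however large $K$ is. For large libraries this scheme is optimal when $M/N\ge1/2$, and within a factor of two of optimal otherwise [3]. Placement delivery arrays (PDAs) [2] describe many variants with lower subpacketization.

Much less is known when neighboring users share caches. In the cyclic model of Hachem et al. [4], the best known rate and lower bound for many users can differ by a factor of two, even under uncoded placement [9]. This paper asks what replaces $N/M-1$ in that model, and answers the question for linear placements over about four fifths of the memory range.

*Notations:*

- $[a:b]=\{a,a+1,\ldots,b\}$ and $a^+=\max\{a,0\}$. The indicator of a statement is $\mathbb 1[\cdot]$.
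- Throughout, $L\ge2$, $\ell=L-1$ and $n=N/M$. Indices of users and caches are read modulo $K$.
- $o(1)$ is a quantity that tends to zero as $\min\{K,N\}\to\infty$ with $L$ and $n$ fixed, uniformly over all schemes.

### A. Multi-access caching system

A server holds independent files $W_1,\ldots,W_N$, each uniform on $\mathbb F^F$ for a finite field $\mathbb F$. Entropies are measured in files. There are $K$ cache-nodes $C_1,\ldots,C_K$ and $K$ users, and user $k$ reads $C_k,\ldots,C_{k+\ell}$. A $(K,L,M,N)$ scheme has two phases.

- **Placement phase:** Node $C_i$ stores a function $\mathcal Z_i$ of the library, with $H(\mathcal Z_i)\le M$. The placement is *linear* if every $\mathcal Z_i$ is an $\mathbb F$-linear map on $\mathbb F^{NF}$. Uncoded placements are linear.
- **Delivery phase:** For each request vector $\mathbf d\in[1:N]^K$ the server broadcasts an arbitrary function $X_{\mathbf d}$ of the library, with $H(X_{\mathbf d})\le R$. User $k$ must recover $W_{d_k}$ without error from $X_{\mathbf d}$ and its $L$ caches.

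Let $R^*$ be the infimum of the rate $R$ over all schemes, fields and file sizes. Let $R^*_{\rm lin}$ be the infimum under linear placement. An MDS placement gives rate zero for $n\le L$, so we assume $n>L$.

### B. Previous Results

Write $M/N=\gamma/K$ with $\gamma$ an integer. The rate $(K-\gamma L)/(\gamma+1)$ was achieved in [4] for $L\mid K$ and in [6] for all $K$. Schemes based on index coding were given in [5], [7].

Wang, Cheng and Wu [8] studied the *consecutive cyclic placement*, in which a file has $K$ subfiles and each user misses $K-\gamma L$ consecutive ones. They determined the largest PDA coded caching gain for this placement to within one. Their scheme has subpacketization below $K^2$, but for fixed $n$ its rate grows linearly with $K$.

The closest earlier work is that of Wan, Wei, Cheng and Caire [9]. They found the optimal rate for the cyclically $L$-separated uncoded placement,
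$$R_{\rm WWCC}=\frac{\gamma}{\gamma+1}\cdot\frac{(n-L)(n-L+1)}{n},\tag{1}$$
and proved that it is within a factor of two of the optimum under uncoded placement.

Lower bounds for arbitrary placement appear in [4], [10]. Coded placements have been used at special memory points, for example in [11] and in the results for $L=K-2$ surveyed in [9, Sec. I]. In [12], caches are re-encoded to carry secure single-access schemes over to this model.

### C. Contributions

- We prove an asymptotic lower bound for every linear placement and every delivery (Theorem 1).
- We construct a scheme for every rational $n>L$ and every $K\ge n$ (Theorem 2). A broadcast of derivatives first gives every cache-node a private message of $R/n$ files. These messages then carry a delivery code for the consecutive cyclic placement of [8], in which each user needs only $L$ consecutive messages.
- For many users and files, the two bounds coincide at $2L-3$ memory ratios and differ by at most $1/(8L)$ for $n\le5L-6$. In this range the scheme is also within a factor $3/2$ of the optimum over all placements (Theorem 3).

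Section II defines the delivery codes. Section III states the results and compares them with earlier schemes. Section IV presents the scheme, and Section V concludes. The remaining proofs are in the Appendices.

## II. Local delivery codes

Fix positive integers $r$ and $D$. For $k,j\in\mathbb Z$ put
$$\mathcal J_k=[kr+1:kr+D],\qquad \mathcal I_j=\{k\in\mathbb Z: j\in\mathcal J_k\}.$$
Think of $\mathcal J_k$ as the subfiles missed by user $k$, and of the interval $\mathcal I_j$ as the users who miss subfile $j$. A pair $(k,j)$ with $j\in\mathcal J_k$ is a *cell of user $k$*. For $r=1$, the cells are the non-star positions of the consecutive cyclic placement, unrolled onto a line.

**Definition 1:** A $(K,L,r,D,B)$ *local delivery code* over $\mathbb F$ consists of scalars $y_{i,b}(k,j)$ and $g_{i,b}(k,j)$, indexed by $i\in\mathbb Z$, $b\in[1:B]$ and cells $(k,j)$, that satisfy two conditions.

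- **C1:** Both families are invariant under $(i,k,j)\mapsto(i+K,k+K,j+Kr)$.
- **C2:** For every cell $(k',j')$, every $k\in\mathcal I_{j'}$ and every $j\in\mathcal J_k$,
$$\sum_{i=k}^{k+\ell}\sum_{b=1}^{B}g_{i,b}(k,j)\,y_{i,b}(k',j')=\mathbb 1[(k,j)=(k',j')].$$

The $y$'s are encoding coefficients and the $g$'s are decoding coefficients. Condition C2 says that user $k$ can isolate its own cells from all cells unknown to it, using only the messages numbered $k,\ldots,k+\ell$.

**Lemma 1:** Let $n=L+D/r\le K$. A $(K,L,r,D,B)$ local delivery code over a finite field of characteristic two yields, for every $N$, a $(K,L,N/n,N)$ scheme with linear placement, linear delivery and rate $B/r$.

Lemma 1 is proved in Section IV-A.

## III. Main results

For real $x\ge0$ define
$$R_x=\frac{x(x+1)}{2(L-1)},\qquad n_x=R_x+x+L.\tag{2}$$
Every $n\ge L$ equals $n_x$ for exactly one $x$, and we put $R_{\rm low}(n)=R_x$. Eliminating $x$ gives
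$$R_{\rm low}(n)=n-\tfrac12-\sqrt{(L-1)(2n-L)+\tfrac14}.\tag{3}$$

**Theorem 1:** For fixed $L\ge2$ and $n>L$, we have $R^*_{\rm lin}\ge R_{\rm low}(n)-o(1)$ as $K,N\to\infty$.

The proof is in Appendix A.

For the upper bound, we join the points $(n_s,R_s)$, $s\in[0:2L-3]$, by line segments and then continue with slope one. Note that $n_0=L$ and $n_{2L-3}=5L-6$. The resulting function is
$$R_{\rm new}(n)=\begin{cases}\dfrac1{L+s-1}\displaystyle\sum_{i=L}^{L+s-1}(n-i), & n_{s-1}\le n\le n_s,\ \ s\in[1:2L-3],\\[3mm] n-3(L-1), & n\ge5L-6.\end{cases}\tag{4}$$

**Theorem 2:** For $L\ge2$, rational $n>L$, every $K\ge n$ and every $N$, the rate $R_{\rm new}(n)$ is achievable with linear placement and linear delivery.

The proof is in Section IV. The next theorem, proved in Appendix C, compares the bounds.

**Theorem 3:** Fix $L\ge2$ and a rational $n>L$, and let $K,N\to\infty$.

1. If $n=L+s+\frac{s(s+1)}{2(L-1)}$ with $s\in[1:2L-3]$, then
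$$R^*_{\rm lin}\longrightarrow\frac{s(s+1)}{2(L-1)}.$$
2. If $n\le5L-6$, then $R_{\rm new}-\frac1{8L}-o(1)\le R^*_{\rm lin}\le R_{\rm new}$.
3. For every $n$, we have $R_{\rm new}\le1.35\,R^*_{\rm lin}+o(1)$.
4. With no restriction on the placement, $R_{\rm new}\le\frac32R^*+o(1)$ if $n\le5L-6$, and $R^*\to R_{\rm new}$ if $n\le L^2/(L-1)$.
5. After $K,N\to\infty$, let $L\to\infty$ with $L/n\to\mu\in[1/5,1)$. Then every limit point of $R^*_{\rm lin}/n$ equals $1-\sqrt{\mu(2-\mu)}$, and every limit point of $R_{\rm new}/R^*$ is at most
$$\frac2{1+\sqrt{\mu(2-\mu)}}\le\frac54.$$

**Remark 1:** The first statement of part 5 is the circle $(1-LM/N)^2+(1-RM/N)^2=1$. The factor in the second statement is below $1.072$ for $\mu\ge1/2$ and tends to $1$ as $\mu\to1$.

We now compare the scheme with earlier ones.

- *Comparison to the scheme in [8]:* Its rate is at least $\frac K2(1-L/n)^2$, whereas $R_{\rm new}$ does not depend on $K$. On the other hand, our subpacketization is exponential in $K$.
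- *Comparison to the scheme in [9]:* At the points of part 1, inequality (16) in Appendix C gives $R_{\rm new}\le\frac23(n-L)(n-L+1)/n$. By (1), at these points $R_{\rm new}\le R_{\rm WWCC}$ for all $\gamma\ge2$, strictly for $\gamma\ge3$. In the limit of part 5, the ratio $R_{\rm WWCC}/R_{\rm new}$ tends to $1+\sqrt{\mu(2-\mu)}$, which lies between $1.6$ and $2$.
- *Numerical comparison:* The table lists the limiting rates for $L=4$ as $K,N\to\infty$. Its last row comes from part 4 and (15).

| $N/M$ | $16/3$ | $7$ | $9$ | $34/3$ | $14$ |
|---|---|---|---|---|---|
| Schemes in [4], [6] | $4/3$ | $3$ | $5$ | $22/3$ | $10$ |
| Scheme in [9] | $7/12$ | $12/7$ | $10/3$ | $275/51$ | $55/7$ |
| $R_{\rm new}=\lim R^*_{\rm lin}$ | $1/3$ | $1$ | $2$ | $10/3$ | $5$ |
| Lower bound on $R^*$ | $1/3$ | $6/7$ | $5/3$ | $46/17$ | $55/14$ |

## IV. The proposed scheme in Theorem 2

### A. From a local delivery code to a caching scheme

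We prove Lemma 1. Note that $rn=rL+D$ is an integer and $rn\le Kr$. After a field extension, we may pick distinct $\alpha_t\in\mathbb F$ for $t\in\mathbb Z/Kr\mathbb Z$.

**Construction 1 (placement):** Let
$$\mathcal R=\mathbb F\big[\xi_{t,u}: t\in\mathbb Z/Kr\mathbb Z,\ u\in[1:rn]\big]\big/\big(\xi_{t,u}^2\big),$$
and define the row vectors
$$z_t=\big(\alpha_t^{u-1}+\xi_{t,u}\big)_{u\in[1:rn]}.$$
Regard each file as a matrix $W_m\in\mathcal R^{rn\times r}$. Node $C_i$ stores $z_tW_m$ for all $t\in[ir+1:ir+r]$ and all $m\in[1:N]$.

This placement is $\mathbb F$-linear, and each node stores a fraction $1/n$ of the library. Any $rn$ consecutive rows $z_t$ form an invertible matrix, because its determinant is a nonzero Vandermonde determinant plus a nilpotent element.

**Step 1: one broadcast gives every cache-node a private message.** Suppose that for each $t$ and each $b\in[1:B]$ we prescribe an $\mathcal R$-linear form
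$$\sum_w G_{t,b,w}\,w .$$
Here $w$ runs over the $Nr$ columns of the files, and the row vectors $G_{t,b,w}\in\mathcal R^{1\times rn}$ depend only on the position of $w$ in the library.

In characteristic two the partial derivatives preserve the ideal $(\xi_{t,u}^2)$, so they act on $\mathcal R$. Hence
$$\partial_{b,w}=\sum_{t,u}G_{t,b,w}(u)\frac{\partial}{\partial\xi_{t,u}}$$
is a derivation of $\mathcal R$. Applied entrywise, it satisfies $\partial_{b,w}z_t=G_{t,b,w}$ for every $t$. The server broadcasts
$$X_b=\sum_w\partial_{b,w}w\in\mathcal R^{rn},\qquad b\in[1:B].$$
This is an $\mathbb F$-linear function of the library, of size $B/r$ files. By the Leibniz rule,
$$\sum_w\partial_{b,w}(z_tw)-z_tX_b=\sum_wG_{t,b,w}\,w.\tag{5}$$
The left side can be computed from the broadcast and the node that holds row $t$. So the server can deliver any $rB$ prescribed $\mathcal R$-linear forms to each node, simultaneously for all nodes.

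**Step 2: each user misses $D$ consecutive vectors.** Let $v_j\in\mathcal R^{rn}$ be the unique column with
$$z_tv_j=0\ \text{ for } t\in[j-D+1:j+Lr-1],\qquad z_{j+Lr}v_j=1.$$
On any interval of at most $rn$ indices, the matrix $(z_{j'+Lr}v_j)_{j',j}$ is triangular with unit diagonal.

User $k$ knows $z_tW_m$ for $t\in[kr+1:kr+Lr]$, and these rows annihilate $v_j$ for all $j\in\mathcal J_k$. The user can compute the unique matrix $W_m^0$ that has the same products with these rows and is annihilated by the next $D$ rows. Triangularity then gives
$$W_m=W^0_m+\sum_{j\in\mathcal J_k}v_jc_{m,j},\qquad c_{m,j}\in\mathcal R^{1\times r}.\tag{6}$$
So user $k$ needs only the rows $c_{d_k,j}$, $j\in\mathcal J_k$.

The interval $\tilde{\mathcal J}_i=[(i-\ell)r+1:ir+D]$ has $rn-r$ elements and contains $\mathcal J_k$ for every $k\in[i-\ell:i]$. Inverting the triangular matrix on this interval gives row vectors $\phi_{i,j}$ with
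$$\phi_{i,j}v_{j'}=\mathbb 1[j=j']\qquad\text{for } j,j'\in\tilde{\mathcal J}_i.$$

**Step 3: delivery.** Using Step 1, the server delivers to $C_i$ the $B$ rows
$$Y_{i,b}=\sum_{j'\in\tilde{\mathcal J}_i}\ \sum_{k'\in\mathcal I_{j'}}y_{i,b}(k',j')\,\phi_{i,j'}W_{d_{k'}}\in\mathcal R^{1\times r}.$$
By C1, they depend only on $i$ modulo $K$.

User $k$ obtains $Y_{i,b}$ for $i\in[k:k+\ell]$ and subtracts the contribution of the matrices $W_m^0$. By (6), what remains is
$$Y'_{i,b}=\sum_{j'\in\mathcal J_k}\ \sum_{k'\in\mathcal I_{j'}}y_{i,b}(k',j')\,c_{d_{k'},j'}.$$
Every $j'$ in this sum has $k\in\mathcal I_{j'}$. So C2 gives
$$\sum_{i=k}^{k+\ell}\sum_{b=1}^B g_{i,b}(k,j)\,Y'_{i,b}=c_{d_k,j}\qquad\text{for all } j\in\mathcal J_k.$$
This proves Lemma 1. ∎

**Example 1:** Let $L=4$, $n=7$ and $K\ge7$. Take $r=1$, $D=3$, $B=1$ and
$$Y_i=\phi_{i,i-2}(W_{d_{i-4}}+W_{d_{i-3}})+\phi_{i,i}W_{d_{i-2}}+(\phi_{i,i+2}+\phi_{i,i+3})W_{d_i}.$$
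User $0$ has $\mathcal J_0=\{1,2,3\}$. Writing $\langle k,j\rangle$ for $c_{d_k,j}$, it obtains
$$Y'_0=\langle0,2\rangle+\langle0,3\rangle,\qquad Y'_1=\langle-1,1\rangle+\langle1,3\rangle,$$
$$Y'_2=\langle0,2\rangle,\qquad Y'_3=\langle0,1\rangle+\langle-1,1\rangle+\langle1,3\rangle.$$
Its three missing symbols are $Y'_1+Y'_3$, $Y'_2$ and $Y'_0+Y'_2$. The other users decode in the same way, and the rate is $1$.

### B. Construction of the local delivery code

Define multiplicities $\lambda_a$ for $a\in[1:2\ell-1]$ as follows.

- If $n=(1-\theta)n_{s-1}+\theta n_s$ with $s\in[1:2\ell-1]$ and $0<\theta\le1$, put $\lambda_a=1$ for $a<s$, $\lambda_s=\theta$, and $\lambda_a=0$ for $a>s$.
- If $n>n_{2\ell-1}$, put $\lambda_a=1$ for all $a$.

In both cases $R_{\rm new}(n)=n-L-\sum_a\lambda_a$. Choose $r$ so that $rn$ and all $r\lambda_a$ are integers, and put
$$D=r(n-L),\qquad B=D-r\sum_a\lambda_a=rR_{\rm new}(n).$$

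**Construction 2 (parity checks):** For every $a$ and every $u\in\mathbb Z$, introduce $r\lambda_a$ *checks* with support $[u:u+a]$. A check with support $Q$ is *adjacent* to the cell $(k,j)$ if
$$k\in Q\quad\text{and}\quad Q\not\subseteq\mathcal I_j.$$

Call a set of $\ell$ consecutive integers a *window*.

**Proposition 1:** For every window, the checks whose supports meet it can be matched to distinct adjacent cells of the users in that window.

The proof is in Appendix B. We now turn the checks into a code.

**Proposition 2:** For $K\ge n$ there is a $(K,L,r,D,B)$ local delivery code over a finite field of characteristic two.

*Proof:* Give each adjacent pair of a check and a cell an indeterminate coefficient, identifying pairs that differ by a shift of a multiple of $K$ users. All other coefficients are zero.

For a window, form the matrix whose rows are the checks meeting it and whose columns are the cells of its users. Since $\ell<K$, its nonzero entries are distinct indeterminates. By Proposition 1 it has a nonzero minor that uses all rows; this is the classical link between matchings and generic rank [14]. There are only $K$ windows up to shift. We can therefore assign values from a large field of characteristic two so that all these matrices have full row rank.

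A *word* is a finitely supported function from the cells to $\mathbb F$. Its *syndrome* lists the values of all checks on it. Full row rank says the following.

$(*)$ Every vector supported on the checks that meet a window is the syndrome of a word supported on that window.

*Decoding coefficients.* Exactly $D-B$ checks have right endpoint $k$. They meet the window $[k:k+\ell-1]$ only at $k$, so they are linearly independent on the cells of user $k$. Their common kernel $\mathcal L_k\subseteq\mathbb F^{\mathcal J_k}$ thus has dimension $B$.

A vector of $\mathcal L_k$, viewed as a word, can violate only checks whose support contains $k+1$. By $(*)$ for the window $[k+1:k+\ell]$, it extends to a word on $[k:k+\ell]$ with zero syndrome. Let $g_{k+\ell,1},\ldots,g_{k+\ell,B}$ be such extensions of a basis of $\mathcal L_k$. Thus $g_{i,b}$ is supported on the users $[i-\ell:i]$.

*Encoding coefficients.* Fix a cell $(k',j')$, write $\mathcal I_{j'}=[\alpha:\beta]$, and consider the unit word at this cell. Any check that it violates contains $k'$ and is not contained in $[\alpha:\beta]$. If the right endpoint of such a check is at most $\beta$, the check therefore contains $\alpha-1$.

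By $(*)$ we can add a word on $[\alpha-\ell:\alpha-1]$ and obtain a word $w$ that satisfies all checks with right endpoint at most $\beta$. On the users in $\mathcal I_{j'}$, the word $w$ still equals the unit word.

Now process $k=\alpha-\ell,\ldots,\beta$ in order. When we reach $k$, the current word vanishes on all users before $k$ and satisfies the checks with right endpoint $k$. Its restriction to user $k$ thus lies in $\mathcal L_k$. We remove this restriction by subtracting a combination of the words $g_{k+\ell,b}$, which leaves the syndrome unchanged.

This produces scalars $y_{i,b}(k',j')$ such that
$$w=\sum_{i,b}y_{i,b}(k',j')\,g_{i,b}\quad\text{on all users up to }\beta.$$
Evaluating at a cell $(k,j)$ with $k\in\mathcal I_{j'}$ gives C2. Making all choices in one period and shifting them gives C1. ∎

### C. Proof of Theorem 2

Apply Lemma 1 to the code of Proposition 2. The resulting scheme has $N/M=L+D/r=n$ and rate $B/r=R_{\rm new}(n)$. Its subpacketization is $F=r^2n\,2^{Kr^2n}$. ∎

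## V. Conclusion

For many users and files, we determined the optimal rate of cyclic multi-access caching under linear placement at $2L-3$ memory ratios, and to within $1/(8L)$ files for all rational $N/M\le5L-6$. The scheme combines a coded placement with a local delivery code for the consecutive cyclic pattern.

Three questions remain open. For $N/M>5L-6$ we obtain only a factor $1.35$ under linear placement. We do not know whether nonlinear placements can beat (3). We also do not know how closely these rates can be approached with small subpacketization.

## Appendix A: Proof of Theorem 1

We divide the library into layers according to how much of the broadcast each layer occupies. We then follow a block of consecutive users through the layers, letting more of them decode in the less occupied layers. The layers come from the principal partition of a submodular function [13]. The decoding step is the usual one, as in [3, Lemma 2].

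**1) Parameters.** Write $n=n_x$ and put
$$\sigma=x+\tfrac12,\qquad \kappa=\frac{\ell+\sigma}{n}<1,\qquad \Gamma=R_x+\frac\sigma\kappa.$$
Fix an integer $q\ge2$ and put
$$\tau=\frac1{\kappa q},\qquad \rho_j=\Gamma-j\tau,\qquad J=\lfloor\Gamma/\tau\rfloor,\qquad S=\lceil J/q\rceil.$$
Then $\rho_J\ge0>\rho_{J+1}$ and $j/q=\kappa(\Gamma-\rho_j)$. These numbers do not depend on $K$, $N$ or the scheme. The $o(1)$ terms below may depend on $q$.

**2) The layers.** Consider a scheme with linear placement and rate $R$. Let $\mathbf W$ be the library, uniform on $\mathcal W=\mathbb F^{NF}$. For a subspace $V\subseteq\mathcal W$ put
$$f(V)=\frac{\dim V}{NF},\qquad e_{\mathbf d}(V)=H(X_{\mathbf d}\mid \mathbf W+V),$$
where $\mathbf W+V$ is the coset containing $\mathbf W$.

The function $e_{\mathbf d}$ is nondecreasing, with $e_{\mathbf d}(0)=0$ and $e_{\mathbf d}(\mathcal W)\le R$. It is also submodular:
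$$e_{\mathbf d}(V)+e_{\mathbf d}(V')\ge e_{\mathbf d}(V\cap V')+e_{\mathbf d}(V+V').\tag{7}$$
Indeed, the cosets of $V$ and $V'$ together determine the coset of $V\cap V'$, and each determines the coset of $V+V'$. So $H(X_{\mathbf d},\mathbf W+V)$ is submodular in $V$, while $H(\mathbf W+V)=N(1-f(V))$ is modular.

A *partial request* $\mathbf a$ assigns demands to a set $A$ of users. Let $e_{\mathbf a}$ be the average of $e_{\mathbf d}$ over all $\mathbf d$ that extend $\mathbf a$, and put
$$\psi_{\mathbf a}(j)=\max_V\{\rho_jf(V)-e_{\mathbf a}(V)\}\in[0,\Gamma].$$
Fix a partial request $\mathbf a$ that maximizes
$$\sum_{j=0}^{J+1}\psi_{\mathbf a}(j)-\frac{|A|}{\sqrt K}.\tag{8}$$
Comparison with the empty request gives $|A|\le(J+2)\Gamma\sqrt K$.

Write $e=e_{\mathbf a}$, and let $G_j$ be a subspace attaining $\psi_{\mathbf a}(j)$. Since $\rho_{J+1}<0$, we have $G_{J+1}=0$.

These subspaces are nested. Put $\eta=f(G_{j+1})-f(G_j\cap G_{j+1})$. The maximality of $G_j$, inequality (7) and the maximality of $G_{j+1}$ give, in turn,
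$$\rho_j\eta\le e(G_j+G_{j+1})-e(G_j)\le e(G_{j+1})-e(G_j\cap G_{j+1})\le\rho_{j+1}\eta.$$
Hence $\eta=0$, that is, $G_{j+1}\subseteq G_j$.

For $j\in[0:J]$ put
$$f_j(V)=f(V\cap G_j)-f(V\cap G_{j+1}),\qquad f_j=f_j(\mathcal W).$$
Then $0\le f_j(V)\le f_j$ and $\sum_jf_j\le1$. Maximality also gives
$$\rho_{j+1}f_j\le e(G_j)-e(G_{j+1})\le\rho_jf_j.$$
Summing over $j$, we obtain
$$e(G_0)\le\sum_j\rho_jf_j\tag{9}$$
and
$$\Gamma-R\le\Gamma f(G_0)-e(G_0)\le\sum_j(\Gamma-\rho_j)f_j+\tau.\tag{10}$$

**3) A block of consecutive users.** For a position $u\in[1:K]$ put $V_0=\mathcal W$ and
$$V_i=\ker\mathcal Z_{u+1}\cap\cdots\cap\ker\mathcal Z_{u+\ell+i},\qquad i\in[1:S].$$
Let $h_{j,i}=\mathbb E_u[f_j-f_j(V_i)]$, with $u$ uniform.

**Proposition 3:** For all integers $0\le s_0\le\cdots\le s_J\le S$,
$$\sum_js_jf_j\le\sum_j\Big(\rho_jh_{j,s_j}+\sum_{i=1}^{s_j}h_{j,i}\Big)+\tau+o(1).\tag{11}$$

*Proof:* Fix $u$ such that none of the users $u+1,\ldots,u+S$ is in $A$. Extend $\mathbf a$ to $\mathbf a'$ by giving these users independent uniform demands, and write $e'=e_{\mathbf a'}$. For a fixed subspace $V$ we have $\mathbb E\,e'(V)=e(V)$. The numbers
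$$\epsilon_j=\psi_{\mathbf a'}(j)-\rho_jf(G_j)+e'(G_j)$$
are nonnegative. Since $\mathbf a$ maximizes (8), they satisfy $\mathbb E\sum_{j=0}^{J+1}\epsilon_j\le S/\sqrt K$.

Let $T_i$ be the subspace of $V_i$ on which the files requested by users $u+1,\ldots,u+i$ vanish. Its codimension in $V_i$ is at most $SF$. We bound the decrease of $e'(T_i\cap G_j)$ when $j$ or $i$ increases by one.

*Increasing $j$.* By (7) and the definition of $\epsilon_{j+1}$,
$$\begin{aligned}e'(T_i\cap G_j)-e'(T_i\cap G_{j+1})&\ge e'\big((T_i\cap G_j)+G_{j+1}\big)-e'(G_{j+1})\\&\ge\rho_{j+1}f_j(T_i)-\epsilon_{j+1}.\end{aligned}$$
The expected decrease is thus at least $\rho_jf_j(V_i)-\tau f_j-o(1)$.

*Increasing $i$.* Let $V=T_{i-1}\cap V_i\cap G_j$ and $m=d_{u+i}$. The coset $\mathbf W+V$ determines the caches of user $u+i$, so together with the broadcast it determines $W_m$. Therefore
$$e'(T_{i-1}\cap G_j)\ge e'(V)=H(W_m\mid\mathbf W+V)+e'(T_i\cap G_j).$$
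The subspace $V$ does not depend on $m$. The average of $H(W_m\mid\mathbf W+V)$ over $m$ is at least $H(\mathbf W\mid\mathbf W+V)/N=f(V)$. The expected decrease is thus at least
$$f(V_i\cap G_j)-\frac SN=\sum_{j'\ge j}f_{j'}(V_i)-o(1).$$

Now start from $(i,j)=(0,0)$. At each $j$, raise $i$ to $s_j$ and then pass to $j+1$. The last subspace is zero. Adding the decreases and using (9) gives
$$\sum_j\rho_jf_j\ge\sum_j\Big(\rho_jf_j(V_{s_j})+\sum_{i=1}^{s_j}f_j(V_i)\Big)-\tau-o(1).$$
The excluded positions $u$ form a fraction at most $S|A|/K=o(1)$, and all terms are bounded. Averaging over $u$ gives (11). ∎

**4) The memory constraint.** Put
$$P_j(c)=\mathbb E_u\big[f(G_j)-f(G_j\cap\ker\mathcal Z_{u+1}\cap\cdots\cap\ker\mathcal Z_{u+c})\big].$$
Since $u$ is uniform and $G_j$ does not depend on $u$,
$$P_j(c)-P_j(c-1)=\frac1{NF}\,\mathbb E_u\dim\mathcal Z_u\big(G_j\cap\ker\mathcal Z_{u-1}\cap\cdots\cap\ker\mathcal Z_{u-c+1}\big).$$
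This increment lies in $[0,1/n]$ and is nonincreasing in both $j$ and $c$. So the numbers
$$\Delta_{j,1}=P_j(L)/L,\qquad \Delta_{j,i}=P_j(\ell+i)-P_j(\ell+i-1)\quad(i\ge2)$$
lie in $[0,1/n]$, are nonincreasing in both $j$ and $i$, and vanish for $j=J+1$. With weights $w_1=L$ and $w_i=1$ for $i\ge2$, we have
$$h_{j,i}=\sum_{i'=1}^{i}w_{i'}(\Delta_{j,i'}-\Delta_{j+1,i'}).$$

Apply (11) with $s_j=\lfloor(j+\nu)/q\rfloor$ and average over $\nu$ uniform in $[0:q-1]$. Then $s_j$ has mean $j/q$ and variance at most $1/4$. Define
$$\omega_i(j)=\mathbb E_\nu\big[(\rho_j+s_j-i+1)\,\mathbb 1[s_j\ge i]\big]\ge0.$$
By (10), the average of the left side of (11) is at least $\kappa(\Gamma-R-\tau)$. Hence
$$\sigma+\kappa(R_x-R-\tau)\le\sum_{i=1}^Sw_i\sum_{j=0}^J\omega_i(j)(\Delta_{j,i}-\Delta_{j+1,i})+\tau+o(1).\tag{12}$$

**5) The double sum in (12) is at most $\sigma$.** We use two properties of $\omega$.

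First, $\omega_i(j)=0$ for $j\le(i-1)q$. For $j\ge iq$ we have $\omega_i(j)=\rho_j+j/q-i+1$, which is nonincreasing in $j$ because $\tau\ge1/q$.

Second, for every $j\in[0:J]$,
$$\sum_iw_i\omega_i(j)\le\sigma n.\tag{13}$$
To see this, write $\rho_j=R_x-\varepsilon$, so that $t:=j/q=\sigma+\kappa\varepsilon$. Then
$$\begin{aligned}\sum_iw_i\omega_i(j)&\le\mathbb E_\nu\Big[\rho_j(\ell+s_j)+\ell s_j+\frac{s_j(s_j+1)}2\Big]\\&\le\rho_j(\ell+t)+\ell t+\frac{(t+\frac12)^2}2\\&=\sigma n-\Big(\kappa-\frac{\kappa^2}2\Big)\varepsilon^2.\end{aligned}$$
The last equality uses $\ell R_x=(\sigma^2-\frac14)/2$, $n=R_x+\ell+\sigma+\frac12$ and $\kappa n=\ell+\sigma$.

For $\zeta\in[0,1/n)$, let $j_i(\zeta)$ be the largest $j$ with $\Delta_{j,i}>\zeta$. It exists for an initial segment of the indices $i$, and $j_1\ge j_2\ge\cdots$. The double sum in (12) equals
$$\int_0^{1/n}\sum_iw_i\,\omega_i(j_i(\zeta))\,d\zeta,$$
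where undefined terms are omitted.

Fix $\zeta$ for which the integrand is positive, and let $i^*$ be the last index with a positive term. By the first property, $j_{i^*}>(i^*-1)q$. For $i<i^*$ we then have $j_i\ge j_{i^*}\ge iq$, and so $\omega_i(j_i)\le\omega_i(j_{i^*})$. By (13) with $j=j_{i^*}$, the integrand is at most $\sigma n$. The integral is therefore at most $\sigma$.

Now (12) gives $R\ge R_x-\tau(1+1/\kappa)-o(1)$. Since $\tau\to0$ as $q\to\infty$, Theorem 1 follows. ∎

## Appendix B: Proof of Proposition 1

Take the window $[1:\ell]$. For every $a\in[1:2\ell-1]$, give each user $k$ in the window a *right slot* $[k:k+a]$ and a *left slot* $[k-a:k]$. A check may occupy any slot contained in its support.

**Reduction to slots.** It suffices to place all checks that meet the window into slots, with at most $r$ checks per slot and at most $D$ checks per user.

Given such a placement, list the checks in the right slots of user $k$ by increasing $a$, and match them to the cells $(k,kr+1),(k,kr+2),\ldots$ in this order. A check in the slot $[k:k+a]$ receives a cell $(k,j)$ with $j\le(k+a)r$. Then $k+a\notin\mathcal I_j$, so the check and the cell are adjacent.

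Likewise match the checks in the left slots to $(k,kr+D),(k,kr+D-1),\ldots$. A check in the slot $[k-a:k]$ receives a cell with $j>(k-a)r+D$, so $k-a\notin\mathcal I_j$. The two lists of cells are disjoint, because user $k$ has at most $D$ checks.

By the integrality theorem for network flows, a fractional placement is enough. Measure checks in units of $r$. Then an interval $[u:u+a]$ has mass $\lambda_a$, a slot has capacity $1$, and a user has capacity $n-L$.

Convex combinations of placements for $n_{s-1}$ and $n_s$ handle all $n$ between these values. A placement for $n_{2\ell-1}$ handles all larger $n$. So we may assume $n=n_s$ with $s\in[0:2\ell-1]$.

The intervals $[u:u+a]$ with $1\le a\le s$ now have mass one. The total mass that meets the window is
$$\sum_{a=1}^s(a+\ell)=\ell(R_s+s)=\ell(n-L),\tag{14}$$
which is exactly the total capacity of its users.

**The case $s\le\ell$.** Every interval that meets the window has an endpoint in it. Consider a set of $m$ users of the window. There are $sm$ intervals whose left endpoint is in this set. In addition, the $i$th smallest user of the set is the right endpoint of at least $(s-i+1)^+$ intervals whose left endpoint is outside the set.

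The numbers $(s-i+1)^+$ are nonincreasing in $i$, and their sum over $i\in[1:\ell]$ is $\ell R_s$. So at least $m(s+R_s)$ intervals have an endpoint in the set.

By the fractional form of Hall's theorem, each user can receive mass $s+R_s$ from intervals of which it is an endpoint. By (14) this uses up all the mass. Put each piece in the slot of that user equal to its interval. No slot then holds mass greater than one.

**The case $\ell<s\le2\ell-1$.** There are three kinds of intervals that meet the window.

- An interval with exactly one endpoint in the window goes to the identical slot of that endpoint. Each user receives $2s-\ell+1$ such intervals.
- Each of the $\binom\ell2$ intervals inside the window is split equally between the identical slots of its two endpoints. Call these $\ell(\ell-1)$ slots *inner*.
- The intervals with no endpoint in the window contain all inner slots. Their number is $\sum_{a=\ell+1}^s(a-\ell)=\binom{s-\ell+1}2\le\binom\ell2$. Spread them evenly over the inner slots.

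Every slot holds mass at most one. All users receive the same mass, which is $n-L$ by (14). ∎

## Appendix C: Proof of Theorem 3

**Bounds for arbitrary placement.** We use two known arguments. First, decoding users $1,2,\ldots,p$ in turn, as in [3, Lemma 2], gives
$$R\ge\sum_{i=1}^pH\big(W_{d_i}\mid\mathcal Z_1,\ldots,\mathcal Z_{\ell+i},W_{d_1},\ldots,W_{d_{i-1}}\big).$$
Averaged over independent uniform demands, the $i$th term is at least $1-(\ell+i)/n-(i-1)/N$. Hence
$$R^*+o(1)\ge\sum_{i\ge0}\Big(1-\frac{L+i}n\Big)^+\ge\frac{(n-L)(n-L+1)}{2n}=:R_{\rm cut}.\tag{15}$$

Second, consider $K_0$ users with dedicated caches of memory ratio $\mu$, where $K_0\mu\ge\lceil(K_0-3)/2\rceil$. By [3, Lemma 4], as $N\to\infty$ their rate is at least the MN rate, and hence at least $(K_0-K_0\mu)/(K_0\mu+1)$.

Any $K_0$ users of our system form such a system with $\mu=L/n$. If $n\le n_1=L^2/(L-1)$, then $\mu\ge1/2$. Letting $K_0\to\infty$ gives $R^*\ge n/L-1-o(1)$. Since $R_{\rm new}=n/L-1$ in this range, we get $R^*\to R_{\rm new}$. This proves parts 3 and 4 for $n\le n_1$.

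**Parts 1 and 2.** Write $n=n_x$. For $x\in[s-1,s]$ with $s\in[1:2\ell-1]$, substituting (2) in (4) gives
$$R_{\rm new}-R_x=\frac{(s-x)(x-s+1)}{2(\ell+s)}\le\frac1{8L}.$$
The difference vanishes at integer $x$. Theorems 1 and 2 now give parts 1 and 2.

**The range $1\le x\le2\ell-1$.** Here $R_x\ge1/\ell$, so $R_{\rm new}\le\frac98R_x$. This gives part 3 in this range.

From (2) we have
$$2nR_x=(n-L)(n-L+1)+R_x(R_x+1).$$
Also $n-L=R_x+x$ and $x\ge\max\{1,R_x\}$. Therefore
$$\frac{R_x}{R_{\rm cut}}=1+\frac{R_x}{R_x+x}\cdot\frac{R_x+1}{R_x+x+1}\le1+\frac12\cdot\frac23=\frac43.\tag{16}$$
So $R_{\rm new}\le\frac32R_{\rm cut}$, which completes part 4.

**The range $x\ge2\ell-1$.** Put $a=2\ell\ge2$ and $y=x+1-a\ge0$. Then $R_{\rm new}=R_x+y$. By the Cauchy–Schwarz inequality,
$$\frac{R_{\rm new}}{R_x}=1+\frac{ay}{(y+a-1)(y+a)}\le1+\frac{a}{(\sqrt a+\sqrt{a-1})^2}<1.35.$$
This completes part 3.

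**Part 5.** Let $L\to\infty$ with $L/n\to\mu\in[1/5,1)$. By (3), $R_{\rm low}/n\to1-\sqrt{\mu(2-\mu)}$.

The difference $R_{\rm new}-R_{\rm low}$ is at most $1/(8L)$ if $n\le5L-6$, and equals $y\le n-(5L-6)$ otherwise. Divided by $n$, it tends to zero in both cases. Theorems 1 and 2 give the first statement.

Finally $R_{\rm cut}/n\to(1-\mu)^2/2$, and $(1-\mu)^2=1-\mu(2-\mu)$. So
$$\frac{R_{\rm new}}{R_{\rm cut}}\longrightarrow\frac2{1+\sqrt{\mu(2-\mu)}},$$
which is at most $5/4$ for $\mu\ge1/5$. Together with (15), this gives the second statement. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019; arXiv:1702.04563.

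[4] J. Hachem, N. Karamchandani, and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[5] K. S. Reddy and N. Karamchandani, "Rate-memory trade-off for multi-access coded caching with uncoded placement," arXiv:1909.01756.

[6] M. Cheng, K. Wan, D. Liang, M. Zhang, and G. Caire, "A novel transformation approach of shared-link coded caching schemes for multiaccess networks," *IEEE Trans. Commun.*, vol. 69, no. 11, 2021.

[7] K. S. Reddy and N. Karamchandani, "Structured index coding problem and multi-access coded caching," arXiv:2012.04705.

[8] J. Wang, M. Cheng, and Y. Wu, "Multi-access coded caching with optimal rate and linear subpacketization under PDA and consecutive cyclic placement," arXiv:2209.02987.

[9] K. Wan, H. Wei, M. Cheng, and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006.

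[10] K. K. K. Namboodiri and B. S. Rajan, "An improved lower bound for multi-access coded caching," arXiv:2201.09127.

[11] Z. Chen, N. Liu, and W. Kang, "A cyclic placement strategy for multi-access coded caching," arXiv:2312.04922.

[12] H. Fang, Q. Lu, N. Liu, and W. Kang, "Secure multi-access coded caching: A lifting approach," arXiv:2610.05136.

[13] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[14] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.
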